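# Compact Weakly Efficient Sets Which Force Unbounded Objectives in Convex Vector Optimization, and Applications

Claude

*Autonomous unpublished manuscript*

Huang and Yang extended Deng's characterization of nonempty compact weakly efficient sets from finite convex objectives to lower semicontinuous extended-valued ones. We show that continuity, and even boundedness of the efficient values, cannot be added to their conclusion by changing the objectives. We construct a convex problem with three objectives in the plane and a compact weakly efficient set $K$, such that every problem with weakly efficient set $K$ has an unbounded set of efficient values. Here the competing problems have the same variables and any finite number of lower semicontinuous convex objectives with a common domain. Two variables and three objectives are the least possible. For problems with two objectives, bounded objectives can always be found, but no prescribed modulus of continuity can be guaranteed. As applications, we obtain limits on exact reformulation by finite unconstrained convex problems.

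*Key Words:* vector optimization; weakly efficient solution; convexity; lower semicontinuity; exact reformulation.

## 1. INTRODUCTION

In scalar convex optimization, irregular objectives produce no new solution sets, because every nonempty closed convex set is the optimal set of its distance function. In vector optimization, Deng [4] characterized the nonemptiness and compactness of the weakly efficient set for finite convex objectives. Huang and Yang [7] extended this to lower semicontinuous (l.s.c.) extended-valued objectives. They pointed out, citing [14, Example 2.38], that such functions may be discontinuous and unbounded on compact subsets of their domains. Later work treats generalized convexity [6], cone constraints [8], reflexive spaces [5], and nonconvex problems [12]. In this paper we ask whether the irregularity admitted in [7] can be removed without changing the solution set.

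Let $\Gamma(n,l)$ be the class of maps $f:R^n\to R^l\cup\{+\infty\}$ whose components are proper, l.s.c., and convex, with a common domain $\operatorname{dom}f$. This is the setting of [7]. A closed convex constraint set is included by setting $f=+\infty$ outside it.

A point $z\in\operatorname{dom}f$ is *weakly efficient* if no $z'$ satisfies $f_i(z')<f_i(z)$ for all $i$. It is *efficient* if no $z'$ satisfies $f_i(z')\le f_i(z)$ for all $i$ with $f(z')\ne f(z)$. The sets of these points are denoted by $WE(f)$ and $E(f)$.

**THEOREM 1.1** [7, Theorem 2.1]. *For $f\in\Gamma(n,l)$, the set $WE(f)$ is nonempty and compact if and only if every $f_i$ is 0-coercive, that is, $f_i(z)\to+\infty$ as $\|z\|\to+\infty$.*

**DEFINITION 1.1.** A *representation* of $K\subset R^n$ is a map $g\in\Gamma(n,L)$, for any finite $L$, with $WE(g)=K$.

In Deng's setting the objectives are Lipschitz on a compact solution set, and so the efficient values are bounded. One might hope to strengthen Theorem 1.1 by showing that a compact solution set always has some representation with these properties. We prove that the first property fails for two objectives (Theorem 3.1) and the second for three (Theorem 3.2), both in the plane. These thresholds are exact (Theorem 4.1).

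The closest earlier work known to us concerns convex functions with prescribed level sets; see de Finetti [3], Kannai [9], and, in connection with Pareto sets, Kannai and Mantel [10]. We borrow from that subject the idea that nonparallel level segments force a convex function to steepen, as in Aumann's example [1]. There, all level sets of each function are given. Here only the solution set is given, and both the objectives and their number are free. In the positive direction, Baes, Diehl, and Necoara [2] realize continuous maps as solution maps of parametric convex programs.

Section 2 shows how segments protruding from a solution set constrain every representation, and how to create such segments. Section 3 contains the two examples. Sections 4 and 5 treat exact and approximate reformulations.

We end this section with two standard tools. Let $\Delta$ be the simplex of weights. For $\lambda\in\Delta$, let $S(f,\lambda)$ be the set of minimizers of $\langle\lambda,f\rangle$ on $\operatorname{dom}f$. Then (see [15])
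$$WE(f)=\bigcup_{\lambda\in\Delta}S(f,\lambda).\tag{1}$$
Suppose $WE(f)$ is nonempty and compact. By Theorem 1.1, each $S(f,\lambda)$ is nonempty, compact, and convex. It contains an efficient point, namely any minimizer of $\sum_i f_i$ on it. Each $f_i$ is also bounded below, so after adding constants we may assume $f_i\ge0$ when convenient.

Next, let $C$ be compact and let $v:C\to R$ be bounded and l.s.c. Its *convex envelope* on $\operatorname{conv}C$ is
$$\hat v(z)=\min\Big\{\sum_r\theta_rv(z_r):\ z=\sum_r\theta_rz_r,\ z_r\in C,\ \theta_r>0,\ \sum_r\theta_r=1\Big\}.\tag{2}$$
The convex hull of $\{(z,t):z\in C,\ v(z)\le t\le\sup v\}$ is compact. Hence the minimum is attained, and $\hat v$ is bounded, l.s.c., and convex.

## 2. FREE SEGMENTS IN SOLUTION SETS FOR CONVEX VECTOR OPTIMIZATION

**DEFINITION 2.1.** A segment $[p,q]\subset K$, $p\ne q$, is *free* in $K$ if $(p,q]$ is relatively open in $K$.

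The proof of the first lemma adapts the usual connectedness argument for solution sets [11, 16].

**LEMMA 2.1.** *Let $g$ represent a nonempty compact set $K$, and let $G=[p,q]$ be free in $K$. Suppose that $(p,q]$ contains none of the sets $\operatorname{argmin}g_i$. Then there is $\lambda\in\Delta$ such that $S(g,\lambda)$ contains $G$ and lies in the line of $G$, and $g_i$ is constant on $S(g,\lambda)$ whenever $\lambda_i>0$.*

*Proof.* Assume that all $g_i\ge0$, and choose $\lambda$ with $q\in S(g,\lambda)$. We claim that $g_i(p)\le g_i(q)$ for every $i$.

Suppose that $g_i(q)<g_i(p)$. Put $\lambda^\theta=(1-\theta)\lambda+\theta e^i$, where $e^i$ is the $i$th unit vector, and let
$$Z=\{(\theta,z)\in[0,1]\times K:\ z\in S(g,\lambda^\theta),\ g_i(z)\le g_i(q)\}.$$
This set is compact because the components of $g$ are nonnegative and l.s.c. For $\theta>0$, the last inequality holds on all of $S(g,\lambda^\theta)$, since $q$ minimizes $\langle\lambda,g\rangle$. For $\theta=0$ it holds at $q$. Thus every fiber of $Z$ over $[0,1]$ is nonempty and convex, and $Z$ is connected.

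The projection of $Z$ into $K$ is therefore connected. It contains $q$ and $\operatorname{argmin}g_i$, and it misses $p$. Since $(p,q]$ is open and closed in $K\setminus\{p\}$, we obtain $\operatorname{argmin}g_i\subset(p,q]$, a contradiction.

The claim gives $p\in S(g,\lambda)$, and $g_i(p)=g_i(q)$ whenever $\lambda_i>0$. By convexity, $G\subset S(g,\lambda)$. As $K$ coincides with $G$ near $q$, the convex set $S(g,\lambda)$ lies in the line of $G$. Finally, $\langle\lambda,g\rangle$ is constant on this set. So each $g_i$ with $\lambda_i>0$ is affine there, and hence constant. ∎

For each such $G$, fix one $\lambda$, write $S_G=S(g,\lambda)$, and call $I=\{i:\lambda_i>0\}$ the *label* of $G$. For $i\in I$, write $g_i(G)$ for the constant value.

**LEMMA 2.2.** *Let $g\in\Gamma(n,L)$ represent a nonempty compact set $K$. In a family of pairwise disjoint free segments lying on distinct lines, all but at most $L$ have a label. If distinct members $G,G'$ have the same label $I$, then $g_i(G)<g_i(G')$ for some $i\in I$, and $S_G\cap S_{G'}=\emptyset$.*

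*Proof.* Each nonempty set $\operatorname{argmin}g_i$ lies in at most one member, which proves the first assertion. Let $\lambda$ be the weight of $G$. Since $G'\not\subset S_G$, we have $\sum_{i\in I}\lambda_ig_i(G)<\sum_{i\in I}\lambda_ig_i(G')$. This gives the index $i$. The function $g_i$ then has different constant values on $S_G$ and $S_{G'}$. ∎

The next lemma produces free segments.

**LEMMA 2.3.** *Let $G_j=[p_j,q_j]$, $j\ge1$, be nondegenerate segments in $R^2$ converging to the origin. Let $\sigma_j$ be affine functions such that*
$$\sigma_j=0\ \text{ on }G_j,\qquad \sigma_j>0\ \text{ on }\{0\}\cup\bigcup_{k>j}G_k.\tag{3}$$
*Let $f_2,\dots,f_l:R^2\to R\cup\{+\infty\}$ be l.s.c. and convex, and finite at $0$, on each $G_j$, and near each $p_j$. Suppose that for every $j$ each of these functions satisfies one of the following conditions, and at least one of them satisfies* (a):

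(a) *$f_i=\alpha+\beta\sigma_j$ on $G_j$ and near $p_j$, for some $\alpha\in R$ and $\beta>0$;*

(b) *$f_i(p_j)<f_i(z)$ for all $z\in(p_j,q_j]$.*

*Let $T_j$ be sufficiently short segments centered at $p_j$, in any prescribed directions not parallel to $G_j$. Put*
$$C=\{0\}\cup\bigcup_j(G_j\cup T_j),\qquad X=\operatorname{conv}C.$$
*Then $X$ is compact, and there is a finite l.s.c. convex function $f_1$ on $X$ such that the weakly efficient set of $(f_1,\dots,f_l)$ over $X$ is compact and has every $G_j$ as a free segment.*

*Proof.* Let $B$ be a closed ball containing $0$ and all the segments in its interior. By (3) and compactness, there is $\eta_j>0$ with $\sigma_j>\eta_j$ on $\{0\}\cup\bigcup_{k>j}G_k$. Put $\psi_j=\rho_j(\eta_j-\sigma_j)$. Here $\rho_1=1$, and the later $\rho_k>0$ are chosen successively so that
$$|\psi_k|\le2^{-k}\min_{j<k}\rho_j\eta_j\quad\text{on }B.$$
Since $\psi_k\to0$ uniformly, $\psi=\sup_k\psi_k$ is continuous and convex on $B$.

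On $G_j$ we have $\psi_j=\rho_j\eta_j$, the earlier terms are negative, and the later terms are at most $\rho_j\eta_j/2$. Hence $\psi=\psi_j>\psi_k$ for all $k\ne j$ on a neighborhood of $G_j$. Take $T_j$, of length at most $1/j$, inside this neighborhood and inside the neighborhoods of $p_j$ in the hypotheses. Then $C$ and $X$ are compact, and $f_2,\dots,f_l$ are finite on $X$. Since $\psi(0)=0>\psi_j(0)$,
$$\{z\in C:\psi(z)=\psi_j(z)\}=G_j\cup T_j.\tag{4}$$

Let $f_1$ be the convex envelope of the restriction of $e^\psi$ to $C$. Then $f_1\ge e^\psi$ on $X$, with equality on $C$. The weakly efficient set $K$ of $(f_1,\dots,f_l)$ over $X$ is compact by Theorem 1.1.

In case (a), convexity gives $f_i\ge\alpha+\beta\sigma_j$ everywhere. If $f_1(z)$ is smaller than the value of $f_1$ on $G_j$, then $\sigma_j(z)>0$, and so $f_i(z)>\alpha$. Hence $G_j\subset K$.

Next we show that
$$f_1(z)>e^{\psi_j(z)},\qquad z\in X\setminus(G_j\cup T_j).\tag{5}$$
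Otherwise, an optimal combination $z=\sum\theta_rz_r$ in (2) satisfies
$$e^{\psi_j(z)}\ge\sum_r\theta_re^{\psi(z_r)}\ge\sum_r\theta_re^{\psi_j(z_r)}\ge e^{\psi_j(z)}.$$
Strict convexity of the exponential gives $\psi(z_r)=\psi_j(z_r)=\psi_j(z)$ for all $r$. By (4), the points $z_r$ lie in $G_j\cup T_j$, and they lie on a single line parallel to $G_j$. Such a line meets $G_j\cup T_j$ either in $G_j$ or in at most one point. Thus $z\in G_j\cup T_j$, a contradiction.

Finally, fix $z_0\in(p_j,q_j]$, and let $z\in X\setminus G_j$ be close to $z_0$. Then $z\notin T_j$, and $\sigma_j(z)$ is close to $0$. Choose $z'\in T_j$ with $\sigma_j(z')$ slightly smaller than $\sigma_j(z)$. By (5), we can arrange that $f_1(z')=e^{\psi_j(z')}<f_1(z)$. In case (a),
$$f_i(z')=\alpha+\beta\sigma_j(z')<\alpha+\beta\sigma_j(z)\le f_i(z).$$
In case (b), $f_i(z')<f_i(z)$ because $z'$ is close to $p_j$, and $f_i$ is continuous at $p_j$ and l.s.c. at $z_0$. So $z\notin K$, and $G_j$ is free. ∎

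## 3. SOLUTION SETS WHICH FORCE IRREGULAR OBJECTIVES

We write $z=(x,y)\in R^2$. Let $a_0=w_0=1$, and let $a_j,w_j>0$, $j\ge1$, satisfy
$$a_j\le8^{-j}a_{j-1},\qquad w_j\le8^{-j}w_{j-1},\qquad m_j:=a_j/w_j\le\tfrac12,\qquad m_j\to0.\tag{6}$$
Both examples use the segments
$$H_j=[p_j,q_j],\qquad p_j=(0,a_j),\quad q_j=(-w_j,0),$$
which we call *teeth*. Define
$$u_j(x,y)=\frac{y}{a_j}-\frac{x}{w_j}=\frac{y-m_jx}{a_j},\qquad\sigma_j=1-u_j,$$
$$\varphi_j=-4^{-j}(1+u_j),\qquad\varphi=\sup_j\varphi_j.$$
The function $\varphi$ is l.s.c. and convex.

**LEMMA 3.1.** *The teeth satisfy* (3), *and $\varphi$ satisfies condition* (a) *for every tooth. Moreover, $\varphi(0)=0$, and the supremum defining $\varphi$ is finite and attained wherever $y>0$.*

*Proof.* On the quadrant $x\le0\le y$, (6) gives $u_k\ge8^ku_j\ge0$ for $k>j$. Hence $u_j<1$ on $H_k$, and (3) follows.

On $H_j$ we have $\varphi_j=-2\cdot4^{-j}$, whereas $\varphi_k\le-4\cdot4^{-j}$ for the finitely many $k<j$. For $k>j$ we have $u_k\ge8^k/2$, both on $H_j$ and on the disc of radius $a_j/3$ about $p_j$. There $\varphi_k\le-2$. Thus $\varphi=\varphi_j=4^{-j}(\sigma_j-2)$ on $H_j$ and near $p_j$.

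Clearly $\varphi(0)=0$. If $y>0$, then $u_j(x,y)\ge8^jy/2$ for large $j$, so $\varphi_j(x,y)\to-\infty$. ∎

**LEMMA 3.2.** *Let $g$ represent a compact set in which all teeth are free, and let $I$ be the label of infinitely many teeth. Then there are $i\in I$ and $\gamma>0$ such that*
$$g_i(H_k)-g_i(H_j)\ge\gamma w_j\tag{7}$$
*whenever $j<k$ and both teeth have label $I$.*

*Proof.* Let $j_0<j_1$ be the first two indices with label $I$. By Lemma 2.2, some $i\in I$ satisfies $g_i(q_{j_0})<g_i(q_{j_1})$. Convexity along the $x$-axis gives
$$\frac{g_i(q_k)-g_i(q_j)}{w_j-w_k}\ge\frac{g_i(q_{j_1})-g_i(q_{j_0})}{w_{j_0}-w_{j_1}}=:2\gamma.$$
Since $w_j-w_k\ge w_j/2$, (7) follows. ∎

**THEOREM 3.1.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)\to0$ as $t\to0$. There are two continuous convex functions on a triangle in $R^2$ whose weakly efficient set $K$ is nonempty and compact, and such that every representation $g$ of $K$ has a component with*
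$$\sup_{z,z'\in K,\ z\ne z'}\frac{|g_i(z)-g_i(z')|}{\omega(\|z-z'\|)}=+\infty.$$

*Proof.* Put $w_j=8^{-j}w_{j-1}$, and choose $a_j$ so small that (6) holds and $\omega(a_j)\le w_j/j$. Apply Lemma 2.3 to the teeth, with $f_2=\varphi$ and with every $T_j$ on the positive $y$-axis. Then $X$ is a triangle. Finite l.s.c. convex functions on a polytope are continuous relative to it [13, Theorem 10.2], so both objectives are continuous on $X$.

Let $g$ represent the resulting set $K$. By Lemma 2.2, some label occurs infinitely often. For $j<k$ with this label, $\|p_k-p_j\|\le a_j$, and (7) gives
$$\frac{g_i(p_k)-g_i(p_j)}{\omega(\|p_k-p_j\|)}\ge\frac{\gamma w_j}{\omega(a_j)}\ge\gamma j.\qquad∎$$

For the main result we add a second family of free segments. It places efficient points of every representation in the region where the teeth force large values.

**THEOREM 3.2.** *Let $\Omega:(0,\infty)\to[1,\infty)$ be nonincreasing. There are three finite l.s.c. convex functions on a compact convex subset of $R^2$ whose weakly efficient set $K$ is compact, contains $0$, and has the following property. For every representation $g$ of $K$, there are an index $i$ and nonzero points $z_\nu\in E(g)$ with*
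$$z_\nu\to0,\qquad\frac{g_i(z_\nu)}{\Omega(\|z_\nu\|)}\to+\infty.$$
*In particular, $g(E(g))$ is unbounded, and $g$ is not continuous relative to $K$.*

*Proof. Step 1: The teeth.* For $N\ge1$, put
$$x_N=4^{-N},\qquad R_N=\frac{N\,\Omega(x_N/2)}{x_N},\qquad y_N=\frac{x_NR_N^{-N}}4,$$
$$Q_N=[x_N/2,x_N]\times[0,y_N].$$
The numbers $R_N\ge4$ increase to $+\infty$. Divide the positive integers into consecutive blocks, the $N$th having $N$ elements. In block $N$, let the slopes $m_j$ be
$$R_N^{-N},\ R_N^{-N+1},\ \dots,\ R_N^{-1},$$
in this order. Choose $w_j$ successively so small that (6) holds with $a_j=m_jw_j$.

If $j$ lies in one of the first $N$ blocks, then $y_N\le m_jx_N/4$. Consequently,
$$\sigma_j\ge1+\frac{m_jx_N}{4a_j}\quad\text{on }Q_N.\tag{8}$$

*Step 2: The fans.* Let $o_N=(x_N,y_N)$ and $b=(1,0)$. For each of the $N$ values $s=ry_N/N$, $r=1,\dots,N$, consider the open ray
$$\{o_N-t(s,1):t>0\}.\tag{9}$$
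Its part in the half-plane $y\ge0$ lies in $Q_N$, because $y_N^2<x_N/2$. The foot $p$ of the perpendicular from $b$ to its line has parameter
$$t=\frac{y_N-s(1-x_N)}{1+s^2}\in(0,y_N).$$
So $p$ lies on the ray and has a positive second coordinate.

Let $P$ be the set of all these feet, for all $N$. It accumulates only at $0$. Following a device of Asplund, put
$$\chi(z)=\|z-b\|^2-\operatorname{dist}(z,P)^2=\sup_{p\in P}\big(\|z-b\|^2-\|z-p\|^2\big).$$
Each term is affine with gradient $2(p-b)$, so $\chi$ is finite and convex. On a neighborhood of each $p\in P$, it equals the term indexed by $p$.

On each ray choose a segment $[p,q]$, with $q$ farther from $o_N$ than $p$. Take it so short that it lies in this neighborhood and in $\{y>0\}$. The $N$ segments obtained from $o_N$, ordered by increasing $s$, form the $N$th *fan*. To such a segment we attach the affine function
$$\sigma(x,y)=(x_N-x)-s(y_N-y),$$
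which vanishes on its line.

*Step 3: The problem.* List all segments in the order block 1, fan 1, block 2, fan 2, and so on. They converge to $0$. For the teeth, (3) follows from Lemma 3.1 and (8). For a segment of fan $N$, the function $\sigma$ equals $(s'-s)t>0$ on each later ray of that fan. Also, $\sigma\ge x_N/2-y_N^2>0$ on $\{x\le x_N/2,\ y\ge0\}$. This set contains the origin, all teeth, and all later fans. Thus (3) holds.

Take $f_2=\varphi$ and $f_3=\chi$. On a tooth, $\varphi$ satisfies (a) by Lemma 3.1. The direction from $q_j$ to $p_j$ is $(1,m_j)$, and $\langle2(p-b),(1,m_j)\rangle\le-1$ for every $p\in P$. Hence $\chi$ satisfies (b).

On a fan segment, $p-b$ is orthogonal to $(s,1)$ and has a negative first coordinate. It is therefore a positive multiple of $\nabla\sigma=(-1,s)$, and $\chi$ satisfies (a). The direction from $q$ to $p$ is $(s,1)$. Every $\varphi_j$ decreases strictly in this direction, since $m_js<1$. As the supremum defining $\varphi(p)$ is attained, $\varphi$ satisfies (b).

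Apply Lemma 2.3 with all $T_j\subset\{y>0\}$. We obtain a problem with three objectives whose compact weakly efficient set $K$ lies in $\{y\ge0\}$. All teeth and all fan segments are free in $K$, and $0\in K$ because $K$ is closed.

*Step 4: Efficient points of an arbitrary representation.* Let $g\in\Gamma(2,L)$ represent $K$. Since $\Omega\ge1$, we may add constants and assume that all $g_i\ge0$.

Let $N\ge L+2^L$. By Lemma 2.2, two segments $G,G'$ of fan $N$ have the same label, and $S_G\cap S_{G'}=\emptyset$. One of these two sets, say $S_G$, misses $o_N$. It is a convex subset of the line of $G$ and contains $G$, so it lies in the ray (9). Since $K\subset\{y\ge0\}$, it lies in $Q_N$. As $S_G$ contains an efficient point, there is
$$z_N\in E(g)\cap Q_N.$$

*Step 5: The lower bound.* Likewise, every block with $N\ge L+2^L$ contains two teeth with the same label. One label $I$ occurs in this way for infinitely many $N$. Let $h=g_i$ and $\gamma$ be given by Lemma 3.2 for $I$. For such an $N$, let $j<k$ be two indices of block $N$ with label $I$.

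We have $\sigma_k(p_j)=1-a_j/a_k<0<\sigma_k(z_N)$. So the line of $H_k$ contains a point $z^*=\theta z_N+(1-\theta)p_j$ with $0<\theta<1$. By (8),
$$\frac{1-\theta}{\theta}=\frac{\sigma_k(z_N)}{|\sigma_k(p_j)|}\ge\frac{m_kx_N}{4a_j}.$$
The convex function $h$ is constant on $H_k$, so this constant is its minimum on the whole line. Hence
$$h(H_k)\le h(z^*)\le\theta h(z_N)+(1-\theta)h(H_j).$$
Using (7) and $m_k/m_j\ge R_N$, we obtain
$$h(z_N)-h(H_k)\ge\frac{1-\theta}{\theta}\,\gamma w_j\ge\frac{\gamma x_N}{4}\cdot\frac{m_k}{m_j}\ge\frac{\gamma N}{4}\,\Omega(x_N/2).$$
Finally, $h(H_k)\ge0$, $\|z_N\|\ge x_N/2$, and $z_N\to0$. The conclusion follows. ∎

## 4. APPLICATION I: EXACT REFORMULATIONS

We now show that the numbers of variables and objectives in Section 3 are optimal.

**LEMMA 4.1.** *Let $f\in\Gamma(n,l)$ have a nonempty compact weakly efficient set. There is a constant $C_f$ with the following property. For every $\lambda\in\Delta$ with positive entries, there are affine functions $A_i^\lambda\le f_i$ such that*
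$$\|\nabla A_i^\lambda\|\le C_f/\lambda_i,\qquad\sum_i\lambda_iA_i^\lambda\equiv\min\langle\lambda,f\rangle.$$
*In particular, $S(f,\lambda)=\bigcap_i\{f_i=A_i^\lambda\}$.*

*Proof.* Assume that all $f_i\ge0$. Let $V$ be the subspace parallel to the affine hull of $\operatorname{dom}f$, and fix $z_0\in\operatorname{ri}\operatorname{dom}f$. There are $\delta,M>0$ with $f_i(z_0+v)\le M$ for all $i$ and all $v\in V$ with $\|v\|\le\delta$.

Let $z\in S(f,\lambda)$. Since the domains coincide, the sum rule [13, Theorem 23.8] gives $\xi_i\in\partial f_i(z)$ with $\sum\lambda_i\xi_i=0$. After orthogonal projection we may assume $\xi_i\in V$. Put $A_i^\lambda=f_i(z)+\langle\xi_i,\cdot-z\rangle$. Maximizing over the points $z_0+v$ gives
$$\delta\|\xi_i\|+\langle\xi_i,z_0-z\rangle\le M.$$
Multiplying by $\lambda_i$ and summing, we obtain $\sum\lambda_i\|\xi_i\|\le M/\delta=:C_f$. ∎

**LEMMA 4.2.** *If $f\in\Gamma(n,2)$ and $K=WE(f)$ is nonempty and compact, then $K$ has a representation by two bounded l.s.c. convex functions on $\operatorname{conv}K$.*

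*Proof.* Assume $f_1,f_2\ge0$. Let $S_i=\operatorname{argmin}f_i$, and fix $\bar z\in\operatorname{ri}S_2$. If $z\in S(f,\mu)$ with $\mu_1>0$, then $f_1(z)\le f_1(\bar z)$. Hence every $A_1^\lambda$ is at most $f_1(\bar z)$ on $K\setminus S_2$.

On $S_2$ we have
$$\lambda_1A_1^\lambda=\min\langle\lambda,f\rangle-\lambda_2A_2^\lambda\ge\min\langle\lambda,f\rangle-\lambda_2\min f_2\ge0.$$
Since $S_2$ is compact, there is $\varepsilon>0$ with $\bar z-\varepsilon(z-\bar z)\in S_2$ for all $z\in S_2$. Evaluating $A_1^\lambda$ at this point gives $A_1^\lambda(z)\le(1+1/\varepsilon)f_1(\bar z)$. By symmetry, there is a constant $M$, larger than $\min f_1$ and $\min f_2$, with $A_i^\lambda<M$ on $K$ for both $i$ and all positive $\lambda$.

Let $g_i$ be the convex envelope of the restriction of $\min\{f_i,M\}$ to $K$. Let $A\le f_i$ be affine, with $A<M$ on $K$. By (2), $g_i\ge A$ and
$$K\cap\{f_i=A\}\subset\{g_i=A\}=\operatorname{conv}\big(K\cap\{f_i=A\}\big)\subset\{f_i=A\}.$$
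Taking $A=A_i^\lambda$ gives $S(g,\lambda)=S(f,\lambda)$ for positive $\lambda$. Taking $A\equiv\min f_i$ gives the same equality at the two vertices of $\Delta$. Now apply (1). ∎

**THEOREM 4.1.** *Let $\mathcal K(n,l)$ be the family of nonempty compact sets $WE(f)$ with $f\in\Gamma(n,l)$.*

(i) *Every member of $\mathcal K(n,l)$ has a representation which is finite on $R^n$ if and only if $n=1$ or $l=1$.*

(ii) *Every member has a representation $g$ with $g(E(g))$ bounded if and only if $n=1$ or $l\le2$. In these cases $g$ can be chosen bounded on its domain.*

*Proof.* Let $K=WE(f)\in\mathcal K(n,l)$. If $l=1$, then $K$ is convex. The same holds if $n=1$. Indeed, if $z'$ is strictly better than $z$ in all objectives, then by convexity it is strictly better than every point beyond $z$. So $z$ cannot lie between two points of $K$.

A convex $K$ is represented both by its distance function and by the zero function with domain $K$. Together with Lemma 4.2, this proves sufficiency.

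Finite convex functions are Lipschitz on compact sets [13, Theorem 10.4]. So Theorem 3.1 with $\omega(t)=t$ gives a counterexample to the property in (i) for $n=l=2$. Theorem 3.2 does the same for (ii) with $n=2$ and $l=3$. For larger $l$, repeat an objective. For larger $n$, set $f=+\infty$ off a coordinate plane. The lower bounds persist, since Lemmas 2.1 and 2.2 hold in $R^n$ and the remaining estimates use only points of that plane. ∎

*Remark 4.1.* The nonlinear Lagrangian subproblems of [7, Section 4] retain the set constraint $z\in X$. By Theorem 4.1(i), there is no exact version of that scheme with finite convex subproblems on all of $R^n$, even for two continuous objectives on a triangle. Whatever extension of the objectives, Lagrangian, and parameter are used, the weakly efficient set will differ from $K$.

## 5. APPLICATION II: APPROXIMATE REFORMULATIONS

The obstruction is confined to weights approaching the boundary of $\Delta$. To see this, consider the Pasch–Hausdorff envelopes [14, Chapter 9]
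$$f_i^d(z)=\min_{z'}\{f_i(z')+d\|z-z'\|\},\qquad d>0.$$
When $f_i$ is 0-coercive, the minimum is attained, and $f_i^d$ is finite and convex on $R^n$.

**THEOREM 5.1.** *Let $f\in\Gamma(n,l)$ have a nonempty compact weakly efficient set. Let $0<\varepsilon\le1/l$ and $d>C_f/\varepsilon$. Then the finite convex functions*
$$g_i=(1-l\varepsilon)f_i^d+\varepsilon\sum_{r=1}^lf_r^d,\qquad i=1,\dots,l,$$
*satisfy*
$$WE(g)=\bigcup\{S(f,\lambda):\lambda\in\Delta,\ \lambda_i\ge\varepsilon\text{ for all }i\}.$$

*Proof.* Let all $\lambda_i\ge\varepsilon$, and write $A_i=A_i^\lambda$. Then $\|\nabla A_i\|<d$, and
$$f_i(z')+d\|z-z'\|\ge A_i(z)+\big(f_i(z')-A_i(z')\big)+(d-\|\nabla A_i\|)\|z-z'\|.$$
Thus $f_i^d\ge A_i$ and $\{f_i^d=A_i\}=\{f_i=A_i\}$. By Lemma 4.1, $S(f^d,\lambda)=S(f,\lambda)$.

For $\mu\in\Delta$ we have $\langle\mu,g\rangle=\langle\lambda,f^d\rangle$ with $\lambda_i=(1-l\varepsilon)\mu_i+\varepsilon$. These are exactly the weights in the statement, so (1) completes the proof. ∎

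Thus the solutions obtained from positive weights always form an increasing union of solution sets of finite unconstrained convex problems.

## 6. CONCLUSIONS

The extended-valued setting of Huang and Yang has compact solution sets which do not occur for finite convex objectives, exactly when there are at least two variables and two objectives. With three objectives in the plane, the solution set alone can force discontinuity and arbitrarily fast growth of the efficient values. These statements concern reformulations in the same variables, with finitely many objectives and the componentwise order. We have not determined whether the bounded objectives in Lemma 4.2 can always be chosen continuous.
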